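# Aligning Hyperbolic Representations: the Trade-off between Dimension and Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Alignment methods for hyperbolic embeddings look for a map of the ambient space that carries one representation onto another. We study how much an invertible map of this kind must distort distances. Consider a matching between finite subsets of $d$-dimensional hyperbolic space. Suppose that it is $R$-bi-Lipschitz and changes differences of branching depths by at most a factor $L$ and an additive error $R$, where $R\ge\max(2,L)$. After zero-padding to any dimension $N\ge 2d$, the matching extends to a homeomorphism with bi-Lipschitz constant at most
$$R^C\exp\left(CL^CR\,d/N\right),$$
where $C$ is absolute. For fixed $L$, the logarithm of this bound is optimal in the worst case up to a constant factor, simultaneously for all $d\ge2$, $N\ge2d$ and $R\ge12$. The hypothesis is necessary up to polynomial changes in its constants, and it holds for any two bi-Lipschitz embeddings of a connected unweighted graph. Below dimension $\lfloor 3d/2\rfloor$ there is no uniform bound, even for near-isometries. The dimensions in between remain open.

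## 1 Introduction

Taxonomies and knowledge graphs are often embedded in hyperbolic space, whose volume grows as fast as a tree branches [18]. Two embeddings of the same data are seldom related by an isometry. They can order the branches differently and stretch them by different amounts. Alvarez-Melis et al. [1] and Hoyos-Idrobo [10] therefore align embeddings with nonlinear maps, trained on optimal transport (OT) losses or on gyrobarycenter targets.

These methods assume that a suitable global map exists. They must also keep the learned map from collapsing, and [10] evaluates retrieval in both directions. A bi-Lipschitz homeomorphism cannot collapse and can be used in both directions. This raises a question that comes before any estimator. Given the correct matching, when does such a map exist, in which dimension, and with how much distortion?

In Euclidean space the answer is short. By Klee's trick [11] and Kirszbraun's theorem, every $R$-bi-Lipschitz matching in $\mathbb R^d$ extends to an $O(R^2)$-bi-Lipschitz homeomorphism of $\mathbb R^{2d}$. Hyperbolic space behaves differently. Control of pairwise distances is not enough. Under the right hypothesis, doubling the dimension can still cost exponential distortion, and further dimensions reduce this cost at a precise rate.

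**Our contributions.** We use a condition on triples of points, $(L,R)$-compatibility (Definition 1), and prove the following.

- A compatible matching can be realized in every dimension $N\ge2d$ with distortion at most $R^C\exp(CL^CRd/N)$. The bound does not involve the number of points or their distance from the origin. The dimensions enter only through $d/N$ (Theorem 1).
- For fixed $L$, $d\ge2$, $N\ge2d$ and $R\ge12$, the logarithm of the worst-case distortion has order exactly $\log R+Rd/N$ (Theorem 2).
- For $d\ge2$, at least $\lfloor d/2\rfloor$ extra dimensions are needed for any uniform bound (Theorem 3).
- With enough padding, the least distortion of each individual matching is polynomially equivalent to its compatibility constant (Corollary 1).

**Notation.** The letters $C,c$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are also absolute. In particular, none depends on a dimension. We write $t^+=\max(t,0)$, and $B^m$ is the closed Euclidean unit ball. A map is $K$-bi-Lipschitz if it multiplies each distance by a factor in $[1/K,K]$.

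## 2 Background

### 2.1 Hyperbolic spaces

**Models.** We use the hyperboloid $\mathbb H^d$ of curvature $-1$, with points $x=(x_0,\bar x)$ and origin $(1,0)$. Its distance $\rho$ is given by $\cosh\rho(x,y)=\langle x,y\rangle=x_0y_0-\bar x\cdot\bar y$. The Klein coordinate $k(x)=\bar x/x_0$ is 1-Lipschitz and turns geodesics into straight segments. All results transfer isometrically to the Poincaré ball.

**Padding.** Appending zeros embeds $\mathbb H^d$ in $\mathbb H^{d+m}$. We parametrize the larger space by
$$\iota(x,v)=\big(\sqrt{1+|v|^2}\,x,\ v\big),\qquad x\in\mathbb H^d,\ v\in\mathbb R^m .$$
The metric becomes $(1+|v|^2)\,dx^2$ plus a metric in $v$ alone. Hence $\iota$ is $C$-bi-Lipschitz on $\{|v|\le2\}$ with the product metric. Also, a $K$-bi-Lipschitz homeomorphism $T$ of $\mathbb H^d$ extends with the same constant by $\iota(x,v)\mapsto\iota(Tx,v)$.

**Standard tools.** We use three published facts.

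- *Projection* [5, 7]. Neighborhoods of convex sets are convex. The nearest-point projection onto a closed convex set has local Lipschitz constant at most $1/\cosh r$ at distance $r$ from the set.
- *Lipschitz extension* [12]. For $\Lambda\ge1$, a $\Lambda$-Lipschitz map from a subset of $\mathbb H^d$ to $\mathbb H^{d'}$ has a $\Lambda$-Lipschitz extension to $\mathbb H^d$.
- *Morse lemma* [8]. A $(\lambda,b)$-quasi-geodesic in $\mathbb H^d$ is within Hausdorff distance $C\lambda^2(b+1)$ of the geodesic with the same endpoints.

### 2.2 Branching depth

Given a root $o$, define
$$s_o(x,y)=\frac12\log\frac{\cosh\rho(o,x)\cosh\rho(o,y)}{\cosh\rho(x,y)} .$$
This is the Gromov product up to $O(1)$. It plays the role of the depth of the last common ancestor of $x$ and $y$. It is 1-Lipschitz in each of $x$ and $y$. Dropping the subscript, we have
$$\log\cosh\rho(x,y)=s(x,x)+s(y,y)-2s(x,y).\tag{1}$$
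When $o$ is the origin,
$$e^{-2s(x,y)}=1-k(x)\cdot k(y)=\tfrac12\left(|k(x)-k(y)|^2+e^{-2s(x,x)}+e^{-2s(y,y)}\right).\tag{2}$$
The first form shows that the level sets of $s(\cdot,y)$ are hyperplanes. The second gives
$$s(x,z)\ge\min\{s(x,y),s(y,z)\}-\log2 .\tag{3}$$
In particular, $-\log 2\le s(x,y)\le s(x,x)+\log2$.

**Gyrobarycenters.** The gyrobarycenters of a finite set $X$ are the points whose Klein coordinates are convex combinations of those of $X$. They form the convex hull $A$. For $x\in A$, some $p\in X$ satisfies $k(x)\cdot k(p)\ge|k(x)|^2$. Thus, on the closed unit neighborhood $A_1$ of $A$,
$$\max_{p\in X}s(x,p)\ge s(x,x)-3 .\tag{4}$$

## 3 Related work

**Alignment.** The methods of [1, 10] fit hyperbolic neural networks, and [20] fits an isometry. These works concern the fitting of a map within a given class. They do not determine the distortion that an exact invertible alignment requires.

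**Extension of embeddings.** Klee [11] extends homeomorphisms between compact subsets of $\mathbb R^d$ to $\mathbb R^{2d}$. Mahabadi et al. [13] develop Euclidean bi-Lipschitz extension into extra dimensions. Bi-Lipschitz maps of hyperbolic space correspond to quasiconformal maps of its boundary [21], and Väisälä [22] asked for a quasisymmetric Klee trick. Vellis treats relatively connected subsets of the line [23], and uniformly disconnected sets [24], with constants that depend on the dimension. Our subject is the quantitative relation between dimension and distortion, for which we know of no earlier matching bounds.

**Ideas that we use.** Our condition on triples is a rooted form of the power quasi-isometries of Buyalo and Schroeder [6]. The coarse correspondence between hulls in Lemmas 1 and 2 follows ideas of [4, 6]. Viewing one space as a disc bundle in two ways recalls Mazur's stable equivalence [14]. Extension along the normal rays of a convex set is classical [7].

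Lemma 7 combines Assouad's multiscale embedding [2] with random Fourier features [3, 19]. See [16, 17] for the role of dimension in Assouad's theorem. Theorem 3 uses the classical obstruction from pairs of points and Stiefel–Whitney classes [9, 15].

## 4 Aligning Hyperbolic Representations

### 4.1 Compatible matchings

A *matching* is an injective map $f:X\to\mathbb H^{d'}$ on a finite set $X\subset\mathbb H^d$ with a chosen root $o\in X$. We write $p'=f(p)$. Unless stated otherwise, $d'=d$. Let $K_N(f)$ be the infimum of the $K$ for which $f$ extends to a $K$-bi-Lipschitz homeomorphism of $\mathbb H^N$.

**Definition 1.** Let $1\le L\le R$. For $p,q,z\in X$, not necessarily distinct, put
$$t=s_o(p,q)-s_o(p,z),\qquad t'=s_{o'}(p',q')-s_{o'}(p',z').$$
The matching is *$(L,R)$-compatible* if it is $R$-bi-Lipschitz and all triples satisfy
$$t'\le L\,t^++R,\qquad t\le L\,(t')^++R.\tag{5}$$

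Condition (5) does not follow from the bi-Lipschitz bound. Place $p,q$ at a large distance $r$ from $o$, and change the angle between them from $\pi/2$ to $e^{-r/2}$. This matching is 3-bi-Lipschitz, but $z=o$ gives $t=0$ and $t'=r/2+O(1)$.

### 4.2 Upper bounds

We first construct an alignment whose distortion is independent of the dimensions.

**Proposition 1.** *Let $f$ be a matching from $X\subset\mathbb H^d$ into $\mathbb H^{d'}$. Suppose that it satisfies (5) with $1\le L\le R$ and is $\Lambda$-bi-Lipschitz with $\Lambda\ge L$. Then*
$$K_{d+d'}(f)\le C\Lambda^2\exp(CL^3R).$$

The proof builds a region of $\mathbb H^d\times\mathbb H^{d'}$ around the graph of $f$ whose slices in both directions are convex. This region is a ball bundle over a neighborhood of each convex hull. Comparing the two bundle structures gives the alignment.

Because the bound does not involve the dimensions, it can be applied repeatedly while they grow. We use logarithmically many steps of bounded distortion, first to reduce $L$ and then to shrink the additive error.

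**Theorem 1.** *Let $f$ be an $(L,R)$-compatible matching in $\mathbb H^d$ with $R\ge2$. For every $N\ge2d$,*
$$\log K_N(f)\le C\left(\log R+L^C\,\frac{Rd}{N}\right).$$

All proofs are in the supplementary material.

### 4.3 Analysis: optimality

**Distortion.** Both terms in Theorem 1 are needed.

**Theorem 2.** *For $d\ge2$ and $R\ge12$, there is a $(1,R)$-compatible matching in $\mathbb H^d$ such that, for all $N\ge d$,*
$$K_N(f)\ge\max\left\{R-1,\ \exp\frac{Rd}{30N}\right\}.$$

Thus, for fixed $L$ and large $R$, the worst-case distortion is exponential in $R$ when $N=2d$. It becomes polynomial in $R$ precisely when $N$ reaches the order $dR/\log R$.

**Dimension.** The restriction $N\ge2d$ cannot be relaxed to $N\ge d+o(d)$.

**Theorem 3.** *Let $d\ge2$, $0<\varepsilon\le1$ and $K<\infty$. There is a $(1+\varepsilon)$-bi-Lipschitz matching in $\mathbb H^d$ that changes every distance by at most $\varepsilon$ and has $K_N(f)\ge K$ for all $d\le N<\lfloor3d/2\rfloor$.*

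Such a matching is $(1,2)$-compatible.

**Necessity of compatibility.** The hypothesis of Theorem 1 holds for embeddings of a common graph. It also holds whenever an alignment exists.

**Proposition 2.** *Let $Y$ be a geodesic space, or the vertex set of a connected graph with unit edges. Let $u,v:Y\to\mathbb H^N$ be $\lambda$-bi-Lipschitz, with $\lambda\ge2$. On every finite subset of $Y$, with any root, the matching $u(y)\mapsto v(y)$ is $(\lambda^2,\lambda^C)$-compatible.*

**Corollary 1.** *Let $R(f)$ be the least $R\ge2$ for which a matching $f$ in $\mathbb H^d$ is $(R,R)$-compatible.*

1. *For all $N\ge d$ we have $R(f)\le(2K_N(f))^C$. For $N\ge R(f)^Cd$ we have $K_N(f)\le R(f)^C$.*
2. *Two $\lambda$-bi-Lipschitz embeddings of a finite connected unweighted graph in $\mathbb H^d$, with $\lambda\ge2$, can be aligned in dimension $2d$ with distortion at most $\exp(\lambda^C)$. In dimension $N\ge\lambda^Cd$, distortion $\lambda^C$ suffices.*

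*Proof.* For the first inequality, apply Proposition 2 with $Y=\mathbb H^N$, taking $u$ to be the identity and $v$ an alignment. The other bounds follow from Theorem 1, together with Proposition 2 for graphs. ∎

The constant $R(f)$ can be computed by inspecting the $|X|^3$ triples.

## 5 Discussion

An alignment pushes the empirical source measure exactly onto the matched target measure. For compatible representations, Theorem 1 therefore gives a class of invertible maps that attains zero Wasserstein loss, with a distortion bound that does not grow with the sample. Theorems 2 and 3 apply to every bi-Lipschitz architecture, whatever its depth or training procedure.

Our results concern existence for a given matching. They do not recover the matching or bound the size of a network that represents the map. We have not determined the best dependence on $L$. We also do not know whether a uniform bound exists for $\lfloor3d/2\rfloor\le N<2d$.

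# Supplementary material: proofs of main theorems

## A.1 Alignment in dimension $d+d'$

Assume the hypotheses of Proposition 1, and move both roots to the origin by isometries. Let $A,A'$ be the convex hulls of $X$ and $f(X)$. Let $A_1\subset\mathbb H^d$ and $A_1'\subset\mathbb H^{d'}$ be their closed unit neighborhoods. Write $s'(p,q)=s(p',q')$ and $\kappa(t)=\max(Lt,t/L)$.

Every triple satisfies
$$t'\le\kappa(t)+2R.\tag{6}$$
For $t\ge-R$ this follows from the first inequality in (5). For $t<-R$, exchange $q$ and $z$ in the second to get $t'\le(t+R)/L$.

For $p\in X$ define
$$h_p(t)=\min_{z\in X}\{s'(p,z)+\kappa(t-s(p,z))\}.$$
This is an increasing $L$-bi-Lipschitz bijection of $\mathbb R$. It converts source depth to target depth along the branch that ends at $p$.

**Lemma 1.** *For $p,q\in X$:*

*(a) $h_p(s(p,q))=s'(p,q)+O(R)$;*

*(b) $h_p(t)=h_q(t)+O(R)$ for all $t\le s(p,q)$.*

*Proof.* In (a), the choice $z=q$ gives the upper bound and (6) gives the lower bound.

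For (b), by symmetry it suffices to prove $h_q(t)\le h_p(t)+CR$. Let $z$ attain the minimum for $h_p(t)$. If $s(p,z)\ge s(p,q)-1$, then (6) gives
$$h_p(t)\ge s'(p,z)+\frac{t-s(p,z)}L\ge s'(p,q)+\frac{t-s(p,q)}L-CR\ge h_q(t)-CR .$$

Otherwise, (3) gives $|s(q,z)-s(p,z)|\le\log2$, so $s(q,z)<s(q,p)$. By (5), $s'(q,z)\le s'(q,p)+R$. Applying (3) in the target gives $s'(q,z)\le s'(p,z)+CR$. Now use the same $z$ in the definition of $h_q(t)$. ∎

Define the mismatch of $x\in\mathbb H^d$ and $y\in\mathbb H^{d'}$ by
$$\Phi(x,y)=\max_{p\in X}\big|s(y,p')-h_p(s(x,p))\big| .$$
It is $L$-Lipschitz in each variable. By Lemma 1(a), $\Phi(q,q')\le CR$ for $q\in X$.

**Lemma 2.** *(a) Each $x\in A_1$ has a partner $y\in A'$ with $\Phi(x,y)\le CR$. Each $y\in A_1'$ has such a partner $x\in A$.*

*(b) If $(x_i,y_i)\in A_1\times A_1'$ and $\Phi(x_i,y_i)\le M$ for $i=1,2$, with $M\ge1$, then*
$$\rho(y_1,y_2)\le2L\rho(x_1,x_2)+CLM,\qquad\rho(x_1,x_2)\le2L\rho(y_1,y_2)+CLM .$$

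*Proof.* (a) Whenever $s(x,p)\ge s(x,x)-3$, inequality (3) gives
$$s(x,q)=\min\{s(x,p),s(p,q)\}+O(1)\quad\text{for all }q.\tag{7}$$
The lower bound is immediate. For the upper bound, $s(x,q)\le s(x,x)+C\le s(x,p)+C$, and then (3) yields $s(p,q)\ge s(x,q)-C$. In particular, (7) holds for $x$ on the segment $[o,p]$. On this segment, $s(x,p)$ takes all values in $[0,s(p,p)]$.

Given $x\in A_1$, choose $p$ by (4). Then $s(x,p)$ is within $O(1)$ of $[0,s(p,p)]$. By Lemma 1(a), $h_p$ maps the endpoints of this interval to within $O(R)$ of $0$ and $s'(p,p)$. So some $y\in[o',p']$ satisfies
$$s(y,p')=h_p(s(x,p))+O(R).$$
If $y\in A_1'$ is given instead, choose $p'$ by (4), and then choose $x\in[o,p]$ satisfying the same relation.

In both cases, let $q\in X$ and $u=\min\{s(x,p),s(p,q)\}$. By (7) and Lemma 1, the following quantities agree up to $O(R)$:
$$h_q(s(x,q)),\quad h_q(u),\quad h_p(u),\quad\min\{s(y,p'),s'(p,q)\},\quad s(y,q').$$

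(b) Put $m=\max_p|s(x_1,p)-s(x_2,p)|\le\rho(x_1,x_2)$. By (3) and (4), $s(x_1,x_2)\ge s(x_i,x_i)-m-C$ for $i=1,2$. Hence (1) gives $\rho(x_1,x_2)\le2m+C$. The same bounds hold for the corresponding target quantity $m'$. Finally, $m'\le Lm+2M$ and $m\le L(m'+2M)$. ∎

**Lemma 3.** *There are $C\Lambda$-Lipschitz maps $F:A_1\to A'$ and $G:A_1'\to A$ that extend $f$ and $f^{-1}$, with $\Phi(x,Fx)\le CL^2R$ and $\Phi(Gy,y)\le CL^2R$.*

*Proof.* Send each point of a maximal $R$-separated subset of $A_1$ to a partner from Lemma 2(a). By Lemma 2(b), this map is $CL$-Lipschitz. Extend it and project onto $A'$ to obtain $F_0$. Comparison with a nearest net point gives $\Phi(x,F_0x)\le CL^2R$ on $A_1$. With Lemma 2(b), it also gives $\rho(F_0p,p')\le D:=CLR$ on $X$.

Extend $f$ and project onto $A'$ to obtain a $\Lambda$-Lipschitz map $F_1$. Let $Fx$ be the point of $[F_0x,F_1x]$ at distance $\min\{D,\rho(F_0x,F_1x)\}$ from $F_0x$. By convexity of the metric, this truncation is $C$-Lipschitz in the two endpoints. Then $F=f$ on $X$, and $\Phi(x,Fx)\le\Phi(x,F_0x)+LD$. The construction of $G$ is the same. ∎

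Fix $M=CL^2R$ that exceeds both mismatch bounds in Lemma 3 by at least $L$. Set
$$\Gamma=\{(x,y)\in A_1\times A_1':\Phi(x,y)\le M\}.$$

**Lemma 4.** *There is a $C\Lambda$-Lipschitz bijection $\Theta:\Gamma\to A_1\times B^{d'}$ with $\Theta(x,Fx)=(x,0)$, whose inverse is $C\Lambda e^{CLM}$-Lipschitz. There is a bijection $\Theta':\Gamma\to A_1'\times B^d$ with the same bounds and $\Theta'(Gy,y)=(y,0)$.*

*Proof.* The translations and dilations of the upper half-space model form a simply transitive group. Let $g_a$ be the Lorentz matrix of the element that sends the origin to $a$. Along any path, $\|g_a^{-1}\dot g_a\|\le C|\dot a|$. By invariance it suffices to check this at the origin, where the generator is a dilation plus a translation, each of size at most $|\dot a|$.

Differentiating $k(\nu)=\bar\nu/\nu_0$ now shows that, for any fixed vector $\nu$,
$$x\mapsto k(g_{Fx}^{-1}\nu)\ \text{ is $C\Lambda$-Lipschitz on $A_1$, provided its norm stays at most }2.\tag{8}$$

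On the slice $\Gamma_x=\{y:(x,y)\in\Gamma\}$, use the coordinate $w=k(g_{Fx}^{-1}y)$. We claim that the slice is cut out by inequalities $w\cdot n(x)\le1$, where $|n|\le2$ and $n$ is $C\Lambda$-Lipschitz.

First, $A_1'$ is the intersection of its supporting half-spaces $\{\langle y,\nu\rangle\ge0\}$. For these, $n=k(g_{Fx}^{-1}\nu)$. Each contains the unit ball about $Fx$, so $|n|\le\coth1<2$ and (8) applies.

Second, the condition $\Phi\le M$ says that, for each $p$,
$$-b_-(x)\le s(y,p')-s(Fx,p')\le b_+(x),$$
where the functions $b_\pm\ge1$ are $C\Lambda$-Lipschitz. Put $\tilde p=k(g_{Fx}^{-1}p')$ and $\tilde o=k(g_{Fx}^{-1}o')$. Then
$$e^{-2(s(y,p')-s(Fx,p'))}=\frac{1-w\cdot\tilde p}{1-w\cdot\tilde o}.$$
So the upper constraint is $w\cdot n\le1$ with
$$n=\frac{\tilde p-e^{-2b_+}\tilde o}{1-e^{-2b_+}} .$$
The lower constraint has the same form, with $b_-$ in place of $b_+$ and with $\tilde p,\tilde o$ exchanged. Together with (8), this proves the claim.

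The gauge of the slice is $\gamma_x(w)=\sup_n w\cdot n(x)$. The slice lies in the unit ball, so $|w|\le\gamma_x(w)\le2|w|$. Moreover, $\gamma_x$ is 2-Lipschitz, and
$$|\gamma_{x_1}(w)-\gamma_{x_2}(w)|\le C\Lambda\rho(x_1,x_2)|w|.$$
Therefore $(x,w)\mapsto(x,\gamma_x(w)w/|w|)$ and its inverse $(x,v)\mapsto(x,|v|v/\gamma_x(v))$ are $C\Lambda$-Lipschitz for $|w|,|v|\le1$. Both are understood to fix $(x,0)$. Define
$$\Theta(x,y)=\big(x,\gamma_x(w)w/|w|\big).$$
By (8), $\Theta$ is $C\Lambda$-Lipschitz.

By Lemma 2(b), $\Gamma_x$ lies within distance $r=CLM$ of $Fx$. On $\{|w|\le\tanh r\}$, the map $(x,w)\mapsto g_{Fx}k^{-1}(w)$ is $C\Lambda e^{2r}$-Lipschitz. This bounds $\Theta^{-1}$.

For $\Theta'$, write the constraints as
$$h_p^{-1}(s(y,p')-M)\le s(x,p)\le h_p^{-1}(s(y,p')+M).$$
The margins at $x=Gy$ are at least 1, because $\Phi(Gy,y)\le M-L$. They are $C\Lambda$-Lipschitz in $y$, so the same proof applies. ∎

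**Lemma 5.** *Let $S:A_1\times B^{d'}\to A_1'\times B^d$ be a $K$-bi-Lipschitz bijection with $S(p,0)=(p',0)$ for $p\in X$. Then $K_{d+d'}(f)\le CK$.*

*Proof.* Let $\pi$ be the projection onto $A$, in either ambient dimension, and put
$$\delta_\lambda x=\operatorname{Exp}_{\pi x}(\lambda\operatorname{Log}_{\pi x}x).$$
This multiplies the distance to $A$ by $\lambda$ and preserves $\pi x$. Since $\pi$ is 1-Lipschitz, the Jacobi field formula in curvature $-1$ shows that $\delta_\lambda$ is $Ce^\lambda$-Lipschitz on the unit neighborhood of $A$.

Let $U\subset\mathbb H^{d+d'}$ be the closed unit neighborhood of $A$. We first identify $A_1\times B^{d'}$ with $U$. Put $\alpha=\rho(x,A)$ and $\beta=|v|$. In the coordinates $\iota$, these two sets are
$$\{\max(\alpha,\beta)\le1\}\qquad\text{and}\qquad\{\sqrt{1+\beta^2}\cosh\alpha\le\cosh1\}.$$
Let $\nu_1,\nu_2$ be the gauges of these fixed planar regions. They are Lipschitz and comparable to $\alpha+\beta$.

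The map $(x,v)\mapsto\iota(\delta_\lambda x,\lambda v)$ with $\lambda=\nu_1/\nu_2$, extended by the identity on $A$, is a bijection onto $U$. Here $\lambda\asymp1$ has gradient $O(1/(\alpha+\beta))$, while a change in $\lambda$ moves the image at speed $O(\alpha+\beta)$. So the map is $C$-Lipschitz on its convex domain. The same argument applies to its inverse.

Do the same for $A'$, with neighborhood $U'$ and dilations $\delta'_\lambda$. Then $S$ becomes a $CK$-bi-Lipschitz bijection $T:U\to U'$ that extends $f$. By invariance of domain, $T(\partial U)=\partial U'$.

For $z\notin U$, let $\lambda=\rho(z,A)$ and let $\sigma(z)$ be the projection of $z$ onto $U$. Then $z=\delta_\lambda\sigma(z)$. Define $T(z)=\delta'_\lambda T(\sigma(z))$. The local Lipschitz constant of this extension is at most
$$1+\frac{Ce^\lambda K}{\cosh(\lambda-1)}\le CK.$$
Its inverse is given by the symmetric formula and obeys the same bound. ∎

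**Proof of Proposition 1.** For $p\in X$ we have $(p,p')=(p,Fp)=(Gp',p')$. Apply Lemma 5 to $S=\Theta'\circ\Theta^{-1}$. ∎

## A.2 Trading dimension for distortion

**Lemma 6.** *For $H\ge3$ there is a 3-Lipschitz map $\Psi$ from $\mathbb R^d$ to the unit sphere of $\mathbb C^m$, with $m\le Cd\log H$, such that*
$$|\Psi(\xi)-\Psi(\eta)|\ge c\min(1,|\xi-\eta|)\qquad\text{whenever }|\xi-\eta|\le H.$$

*Proof.* Take independent standard Gaussian vectors $\omega_1,\dots,\omega_m$, and set $\Psi(\xi)=m^{-1/2}(e^{i\omega_l\cdot\xi})_l$. For $m\ge d$, the Gaussian matrix has norm at most $3\sqrt m$ except with probability $e^{-m/2}$. In that case $\Psi$ is 3-Lipschitz.

The distance $D(v)=|\Psi(\xi+v)-\Psi(\xi)|$ does not depend on $\xi$. For $|v|\ge1$, $D(v)^2$ is an average of independent variables in $[0,4]$ with mean $2(1-e^{-|v|^2/2})>3/4$. By Hoeffding's inequality, $D(v)^2\ge1/2$ except with probability $e^{-cm}$.

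Take a union bound over a $\frac1{10}$-net of $\{1\le|v|\le H\}$, of size at most $(CH)^d$. For $m$ a large constant times $d\log H$, some realization has $D\ge0.4$ on this whole annulus. For $0<|v|<1$, use $D(jv)\le jD(v)$ with $j=\lceil1/|v|\rceil$. ∎

Let $\mathbb U$ be the upper half-space over $\mathbb R^d$. We write $(\xi,t)$ for the point at height $e^{-t}$ above $\xi$. On $\mathbb U$ define
$$e^{-2s((\xi,t),(\eta,\tau))}=\tfrac12\left(|\xi-\eta|^2+e^{-2t}+e^{-2\tau}\right).\tag{9}$$
Identity (1) holds on $\mathbb U$. By (2), the map $x\mapsto(k(x),s(x,x))$ embeds $\mathbb H^d$ isometrically and preserves $s$.

The *branch point* of $p,q\in X$ is $p\wedge q=(k(p),s(p,q))$. It is within $O(1)$ of $q\wedge p$. Also $p\wedge p=p$ and $o\wedge p=o$.

A *weight* is a function $W:\mathbb U\to\mathbb R$ such that $W(o)=0$ and $W-\frac32t$ is $\frac12$-Lipschitz. A weight is 2-Lipschitz and has slopes in $[1,2]$ along vertical lines. The function $W=t$ is an example.

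**Lemma 7.** *Let $W$ be a weight and $0<\theta\le1/3$. There is a map $\psi:X\to\mathbb H^m$, with $m\le Cd/\theta$, such that for all $p,q\in X$,*
$$s_{\psi o}(\psi p,\psi q)=\theta W(p\wedge q)+O(1),\tag{10}$$
$$\rho(\psi p,\psi q)\asymp\min\{1,\rho(p,q)\}+\theta\rho(p,q).\tag{11}$$

*Proof.* *Large distances.* Take $\Psi$ from Lemma 6 with $H=e^{1/\theta}$. For $j\ge0$ and $\xi\in B^d$, put $a_j(\xi)=e^{-\theta W(\xi,j/\theta)}$. Then $a_{j+1}/a_j\in[e^{-2},e^{-1}]$. Define
$$\phi(\xi)=\sum_{j\ge0}a_j(\xi)\,\Psi(e^{j/\theta}\xi)\otimes\mathbf e_{j\bmod P},$$
where the $\mathbf e_i$ are orthonormal and $P$ is an absolute constant chosen below.

Fix $\xi\ne\eta$, and let $l\ge0$ be the least index with $e^{l/\theta}|\xi-\eta|\ge1$. This product is at most $e^{1/\theta}$. So $(\xi,l/\theta)$ and $(\eta,l/\theta)$ are at distance $O(1/\theta)$, and $a:=a_l(\xi)\asymp a_l(\eta)$. Let $\Delta_j$ be the norm of the $j$-th term of $\phi(\xi)-\phi(\eta)$.

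- Since $|\Psi|=1$, Lemma 6 gives $\Delta_l\asymp a$.
- For $j>l$, the decay of the amplitudes gives $\Delta_j\lesssim ae^{-(j-l)}$.
- For $j<l$, the Lipschitz bounds on $\Psi$ and $W$ give
$$\Delta_j\lesssim a_j(\xi)e^{j/\theta}|\xi-\eta|\le ae^{2(l-j)}e^{-3(l-1-j)}\lesssim ae^{-(l-j)}.$$

Choose $P$ so large that the other terms with $j\equiv l\pmod P$ sum to at most $\Delta_l/2$. Then
$$|\phi(\xi)-\phi(\eta)|\asymp a\asymp e^{-\theta W(\xi,-\log|\xi-\eta|)} .$$

Define $\psi_0(p)=(\phi(k(p)),\theta W(p))$ in the upper half-space over the target of $\phi$. By (9) and the vertical monotonicity of $W$, we have $s(\psi_0p,\psi_0q)=\theta W(p\wedge q)+O(1)$. By (1),
$$\rho(\psi_0p,\psi_0q)=\theta\big(W(p)+W(q)-2W(p\wedge q)\big)+O(1).\tag{12}$$
This lies between $\theta\rho(p,q)-C$ and $2\theta\rho(p,q)+C$.

Thus $\psi_0$ is $C$-Lipschitz on a maximal 1-separated subset of $X$. Let $\psi_1$ be a $C$-Lipschitz extension of this restriction. It is within $O(1)$ of $\psi_0$ on $X$. It satisfies the upper bound in (11), and also the lower bound when $\rho(p,q)\ge C_0/\theta$, for an absolute $C_0\ge1$.

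*Small distances.* Take a new $\Psi$ with $H=e^{1+C_0/\theta}$, and define
$$J(\xi,t)=\Big(\Psi(t,0,\dots,0),\ \sum_{j\in\mathbb Z}(1-|t-j|)^+\,\Psi(e^j\xi)\otimes\mathbf e_{j\bmod2}\Big).$$
Then $|J|\le2$, and $J$ is $C$-Lipschitz on $\mathbb U$.

Let $p=(\xi,t)$ and $q=(\eta,\tau)$ be at distance at most $C_0/\theta$. Then $|t-\tau|\le C_0/\theta$ and $e^t|\xi-\eta|\le e^{C_0/\theta}$. The two components of $J$ give
$$|Jp-Jq|\ge c\min(1,|t-\tau|),$$
$$|Jp-Jq|\ge c\min(1,e^t|\xi-\eta|)-C\min(1,|t-\tau|).$$
Since $\rho(p,q)\le|t-\tau|+e^t|\xi-\eta|$, it follows that $|Jp-Jq|\gtrsim\min\{1,\rho(p,q)\}$.

Hence $\psi=\iota(\psi_1,J)$ satisfies (11). It also satisfies (12), which gives (10) because $W(o\wedge p)=W(o)=0$. The total dimension is $O(d/\theta)$. ∎

**Lemma 8.** *Let $f$ be $(L,R)$-compatible in $\mathbb H^d$, and put $L_1=(L+1/L)/2$. There is an $(L_1,CR)$-compatible matching $f_1$ in dimension at most $Cd$ such that $K_N(f)\le CK_N(f_1)$ for $N\ge Cd$.*

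*Proof.* We first find a weight with
$$W(p\wedge q)=s(p,q)+s'(p,q)/L+O(R/L).\tag{13}$$
Put $u(p,q)=s'(p,q)/L-s(p,q)/2$. When $t\ge0$, (5) gives $-R\le t'\le Lt+R$. Hence
$$|u(p,q)-u(p,z)|\le\tfrac12|s(p,q)-s(p,z)|+R/L .$$

Given two pairs $(p,q)$ and $(p_1,q_1)$, choose $a\in\{p,q\}$ and $b\in\{p_1,q_1\}$ minimizing $\sigma=s(a,b)$. By (3),
$$\sigma=\min\{s(p,q),s(p,p_1),s(p_1,q_1)\}+O(1).$$
By (9), this also equals $s(p\wedge q,p_1\wedge q_1)+O(1)$. Comparing both pairs with $(a,b)$ and using (1), we obtain
$$|u(p,q)-u(p_1,q_1)|\le\tfrac12\rho(p\wedge q,p_1\wedge q_1)+O(R/L).$$
So the $\frac12$-Lipschitz function
$$\tilde u(x)=\min_{p,q}\left\{u(p,q)+\tfrac12\rho(x,p\wedge q)\right\}$$
agrees with $u$ at branch points up to $O(R/L)$. The weight $W=\frac32t+\tilde u-\tilde u(o)$ satisfies (13).

Construct a weight $W'$ for $f^{-1}$ in the same way. Lemma 7 with $\theta=1/3$ gives maps $\psi$ on $X$ and $\psi'$ on $f(X)$. They are $C$-bi-Lipschitz. By (10) and the slope bounds on weights, they satisfy (5) with absolute constants. Proposition 1 extends both to $C$-bi-Lipschitz homeomorphisms in dimension $Cd$.

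Put $f_1=\psi'\circ f\circ\psi^{-1}$. It is $CR$-bi-Lipschitz, and it remains to check (5). By (10) and (13), its depth differences are
$$t_1=\tfrac13(t+t'/L)+O(R/L),\qquad t_1'=\tfrac13(t'+t/L)+O(R/L).$$
If $t<0$, then $t'\le R$, so $t_1'\le CR$. If $t\ge0$, then
$$(t'+t/L)-L_1(t+t'/L)=\tfrac12(1-L^{-2})(t'-Lt)\le R/2 .$$
Since $L_1\le L$, both cases give $t_1'\le L_1t_1^++CR$. The other inequality is symmetric. ∎

**Proof of Theorem 1.** *Reducing the stretch.* When $L\ge2$ we have $L_1\le5L/8$. So $O(\log L)$ applications of Lemma 8 produce a $(2,R_*)$-compatible matching $f_*$ in dimension $d_*$, where
$$2\le R_*\le L^CR,\qquad d\le d_*\le L^Cd,\qquad K_N(f)\le L^CK_N(f_*)\ \text{ for }N\ge Cd_* .$$

*Shrinking the error.* For $j\ge1$, apply Lemma 7 to the domain of $f_*$ with $W=t$ and $\theta=3^{-j}$. Call the result $\chi_j$, and let $\chi_0$ be the identity. Define $\chi_j'$ on the image of $f_*$ in the same way.

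By (10) and (11), each matching $\chi_j\circ\chi_{j-1}^{-1}$ is $C$-bi-Lipschitz and has $t'=t/3+O(1)$. Proposition 1 realizes it with distortion $C$ in dimension $Cd_*3^j$. The same holds on the target side.

The matching $\chi_j'\circ f_*\circ\chi_j^{-1}$ is $CR_*$-bi-Lipschitz, because the right side of (11) is an increasing concave function of $\rho$ that vanishes at 0. By (10), it satisfies (5) with factor 2 and additive error $C(1+3^{-j}R_*)$. Apply Proposition 1 to it and compose all the maps. For an absolute $C_1$, this gives
$$K_N(f_*)\le C^{j+1}R_*^2\exp(C3^{-j}R_*)\qquad\text{whenever }N\ge C_1d_*3^j .$$

*Choosing $j$.* If $N\ge C_1d_*$, take the largest $j\ge0$ with $3^j\le\min\{R_*,N/(C_1d_*)\}$. Then
$$\log K_N(f_*)\lesssim\log R_*+R_*d_*/N.$$
This gives the theorem, since $L\le R$. If $2d\le N<C_1d_*$, then $d/N\ge cL^{-C}$, and Proposition 1 applied directly to $f$ gives the theorem. ∎

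## A.3 Lower bounds

**Proof of Theorem 2.** Put $r=R/2-1$ and $\epsilon=2/\sinh r$. Take a maximal $\epsilon$-separated subset of $\frac12B^{d-1}$, and lift it to unit vectors $u_1,\dots,u_n$ in the upper hemisphere of $S^{d-1}$. By comparing volumes,
$$n\ge(\tfrac14\sinh r)^{d-1}\ge e^{R(d-1)/5}.$$
The $2n$ vectors $\pm u_i$ are $\epsilon$-separated. By the law of cosines, two points at radius at least $r$ in different such directions are at distance at least 1.

Let $a_i,b_i$ be the points in direction $u_i$ at radii $r$ and $r+1$. The matching fixes the origin $o$ and every $a_i$. It sends $b_i$ to the point at radius $r+1$ in direction $-u_i$. On both sides, all nonzero distances lie in $[1,R]$, and all depth differences are at most $R$ in absolute value. So the matching is $(1,R)$-compatible.

Let $T$ be a $K$-bi-Lipschitz extension to $\mathbb H^N$. The pair $a_i,b_i$ gives $K\ge2r+1=R-1$.

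The paths $T([a_i,b_i])$ have length at most $K$ and are pairwise at least $1/K$ apart. Each joins two opposite directions. A path that does so within $\{|\bar x|\ge K\}$ has length at least $\pi K$. Hence each of our paths contains a point with $|\bar x|<K$.

Since $|\bar x-\bar y|\ge\rho(x,y)$, we obtain $n$ points that are $1/K$-separated in a Euclidean ball of radius $K$ in $\mathbb R^N$. Therefore $n\le(1+2K^2)^N\le K^{3N}$, and
$$\log K\ge\frac{R(d-1)}{15N}\ge\frac{Rd}{30N}.\qquad∎$$

**Lemma 9.** *For $n\ge1$ and $\varepsilon>0$, there are a compact set $E\subset\mathbb R^n$ and a $(1+\varepsilon)$-bi-Lipschitz map $g:E\to E$ with the following property. If a continuous injection $\mathbb R^n\to\mathbb R^m$, $m\ge n$, extends $g$, then $m\ge n+\lceil n/2\rceil$.*

*Proof.* Let $a=\lfloor(n-1)/2\rfloor$, and embed $Q=\mathbb{RP}^a$ smoothly in $\mathbb R^n$. Let $\ell$ be its tautological line bundle and $\nu$ its normal bundle. The bundle $\operatorname{Hom}(\ell,\nu)$ has rank $n-a>a$, so it has a nowhere zero section. We may therefore regard $\ell$ as a subbundle of $\nu$.

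For $b\in Q$, let $S_b$ be the reflection of $\mathbb R^n$ that reverses $\ell_b$ and fixes $\ell_b^\perp$. On a tubular neighborhood of $Q$, define
$$g(b+v)=b+S_bv,\qquad v\in\nu_b .$$
This smooth involution fixes $Q$ and has derivative $S_b$ at $b$.

Let $E$ be the closed tube of radius $\delta^2$, together with a fixed closed ball disjoint from $Q$. Call the center of this ball $b_0$, and let $g$ be the identity on it. Distances of at most $\delta$ change by a factor $1+O(\delta)$, because $S_b$ is orthogonal. So do larger distances, because points move by at most $2\delta^2$. For small $\delta$, the map $g$ is therefore $(1+\varepsilon)$-bi-Lipschitz on $E$.

Let $F$ be a continuous injective extension. For $b\in Q$, $t\in[0,1]$ and $v\in S^{n-1}$, consider
$$\frac{F(b_t+\eta v)-F(b_t-\eta v)}{2\eta},\qquad b_t=(1-t)b_0+tb .$$
This is nonzero and odd in $v$. For small $\eta>0$, it equals $v$ at $t=0$ and is uniformly close to $S_bv$ at $t=1$. Appending a linear homotopy, we obtain a homotopy from $v$ to $S_bv$ through maps to $\mathbb R^m\setminus\{0\}$ that are odd in $v$.

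Let $\zeta$ be the rank $n$ bundle over $Q\times S^1$ obtained by gluing $(b,1,v)$ to $(b,0,S_bv)$. The homotopy defines an odd, nowhere zero map from the sphere bundle of $\zeta$ to $\mathbb R^m$. Equivalently, the sum of $m$ copies of the tautological line bundle on the projective bundle $P(\zeta)$ has a nowhere zero section. So $u^m=0$, where $u$ is the first Stiefel–Whitney class of that line bundle.

On the other hand, $\zeta=\ell^\perp\oplus(\ell\otimes\mu)$, where $\mu$ is the Möbius bundle on $S^1$. Put $x=w_1(\ell)$ and $y=w_1(\mu)$. Since $y^2=0$, in mod 2 cohomology we have
$$w(\zeta)=\frac{1+x+y}{1+x},\qquad w(\zeta)^{-1}=1+y(1+x+\dots+x^a).$$
By the projective bundle formula, integration along the fibers of $P(\zeta)$ sends $u^{n-1+j}$ to the degree $j$ part of $w(\zeta)^{-1}$. For $j=a+1$ this is $yx^a\ne0$. Hence $u^{n+a}\ne0$, and $m\ge n+a+1=n+\lceil n/2\rceil$. ∎

**Proof of Theorem 3.** Apply Lemma 9 with $n=d-1$ and $\varepsilon/2$. In the upper half-space model of $\mathbb H^d$, define $f(\xi,t)=(g\xi,t)$ on $E\times\mathbb R$.

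The quantity $2\sinh(\rho/2)$ is the Euclidean distance divided by the geometric mean of the two heights. So $f$ changes it by a factor of at most $1+\varepsilon/2$. It follows that $f$ is $(1+\varepsilon)$-bi-Lipschitz and changes distances by at most $\varepsilon$.

By padding, it suffices to consider $N=\lfloor3d/2\rfloor-1$. Suppose that every finite restriction of $f$ had a $K$-bi-Lipschitz extension to $\mathbb H^N$. By the Arzelà–Ascoli theorem, so would $f$. This extension induces a continuous injection of the boundary $\mathbb R^{N-1}\cup\{\infty\}$ into itself [5]. The vertical lines over $E$ show that the boundary map fixes $\infty$ and extends $g$. Lemma 9 then gives $N-1\ge d-1+\lfloor d/2\rfloor$, a contradiction. ∎

## A.4 Necessity of compatibility

**Proof of Proposition 2.** The matching is $\lambda^2$-bi-Lipschitz. In this proof, *close* means within $\lambda^C$, and $\approx$ denotes equality up to $\lambda^C$. By the Morse lemma, the images under $u$ and $v$ of a shortest path in $Y$ are Hausdorff close to geodesics.

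Every hyperbolic triangle $o,p,q$ has a point within $C$ of all three sides. Conversely, a point $m$ within $D$ of all three sides satisfies $\rho(o,m)=s_o(p,q)+O(1+D)$. This follows by combining the relations $\rho(a,m)+\rho(m,b)=\rho(a,b)+O(D)$ for the three sides $[a,b]$.

Fix $o,p,q,z\in Y$ and shortest paths between them. Choose $m_q$ on the path from $o$ to $p$ so that $u(m_q)$ is close to all sides of the triangle $u(o),u(p),u(q)$. Then $m_q$ is close to all three corresponding paths in $Y$. Hence $v(m_q)$ is close to all sides of the triangle $v(o),v(p),v(q)$. Choose $m_z$ on the same path in the same way. We obtain
$$t\approx\rho(uo,um_q)-\rho(uo,um_z),\qquad t'\approx\rho(vo,vm_q)-\rho(vo,vm_z).$$

Apply the Morse lemma to the initial part of the path that ends at the later of $m_q$ and $m_z$. This gives
$$t\approx\pm\rho(um_q,um_z),\qquad t'\approx\pm\rho(vm_q,vm_z).$$
The sign is the same in both expressions, since it is determined by the order of the two points on the path. The two distances differ by a factor of at most $\lambda^2$. This proves (5) with $L=\lambda^2$ and $R=\lambda^C$. ∎
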